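# The Square-Root Price of Efficient Interactive Learning: The Limits of True Believers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study realizable interactive learning on a pool of $n$ points, where the hypotheses are rounded linear functions with parameters in a given polytope. Katz-Samuels, Mason, Jamieson and Nowak gave efficient algorithms for such classes that are minimax optimal up to logarithmic factors. One factor is the logarithm of the inverse prior mass of the target, and they asked whether it can be removed.

We show that it cannot be removed, or even replaced by a polynomial in the log-cardinality of the class. If one-way permutations exist, every polynomial-time learner needs $n^{1/2-\epsilon}$ queries on explicitly given classes in which $n^{\epsilon}$ queries identify any target. If the permutations are subexponentially hard, the gap is $\mathrm{polylog}(n)$ versus $\sqrt n/\mathrm{polylog}(n)$. The latter gap holds unconditionally for learners that access the polytope through a separation oracle. These bounds apply to active classification, best arm identification and cumulative loss minimization. For the first two objectives, we give an efficient algorithm showing that the exponent $1/2$ is optimal.

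## 1 Introduction

An interactive learner chooses which labels to observe. If it trusts its model class $\mathcal F$, good choices can reduce the number of observations exponentially. This paper asks how much of that saving survives when the choices must be computed in polynomial time.

Two general methods are available. The first *enumerates* $\mathcal F$ and queries greedily. It comes within a factor $O(\log|\mathcal F|)$ of the minimax query complexity [2, 3], but its running time grows with $|\mathcal F|$. The second *samples* from a prior $\pi$ on a convex set of regression functions. This is how the algorithm GRAILS of Katz-Samuels et al. [1] works. It finds a best arm within
$$O\Big(\upsilon_{\rm best}\,\log n\,\log\frac1{\pi(S_{f^*})}\Big)$$
queries, where $\upsilon_{\rm best}$ is a lower bound on the minimax complexity and $\pi(S_{f^*})$ is the prior mass of the true labeling.

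The last factor can be far larger than $\log|\mathcal F|$. After their Theorem 2, the authors of [1] ask whether an efficient, nearly minimax optimal learner can weaken or remove it. One might hope that a better prior, or a better use of convexity, would recover the guarantee of enumeration.

We show that no efficient method does so. A polynomial-time learner that is handed every inequality defining the class can need exponentially more queries than the optimum. When the minimax complexity and $\log|\mathcal F|$ are both small, the worst-case cost of efficient learning is about $\sqrt n$.

## 2 Problem Setup

A *polyhedral class* is given by a finite label set $\mathcal Y\subset\mathbb Q$, a pool $x_1,\dots,x_n\in\mathbb Q^d$, and a list of rational inequalities defining a polytope $K\subset\mathbb R^d$. Each $\theta\in K$ labels point $i$ with the element of $\mathcal Y$ nearest to $\langle\theta,x_i\rangle$, with ties rounded down. We write $\mathcal F\subset\mathcal Y^n$ for the set of resulting labelings.

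This is the linear model of [1] with polyhedral prior knowledge. We let $\pi$ be uniform on $K$ within its affine hull, so the sampling oracle of [1] can be implemented by hit-and-run [4]. The set $S_f$ consists of the parameters that produce the labeling $f$.

The learner adaptively queries the labels of an unknown $f^*\in\mathcal F$. We use the three objectives of [1]:

- **Active classification:** output $f^*$. The cost is the number of queries.
- **Best arm identification:** output a point with the smallest label. The cost is the number of queries.
- **Cumulative loss minimization:** output a point with the smallest label. The cost is the sum of the observed labels.

For a given objective, $\Lambda(\mathcal F)$ is the least worst-case cost of a deterministic learner with unlimited computation. A learner is *efficient* if it runs in randomized time polynomial in the description of the class.

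For the first two objectives, the *extended teaching dimension* $\upsilon(\mathcal F)$ is the least integer with the following property. For every $g\in\mathcal Y^n$, there is a set of at most $\upsilon$ points such that all members of $\mathcal F$ agreeing with $g$ on that set share a correct output. It satisfies $\upsilon\le\Lambda$ [1, 3].

Our contributions are as follows.

- **Computational lower bound:** assuming one-way permutations, no efficient learner achieves cost $n^{1/2-\epsilon}\,\mathrm{poly}(\Lambda,\log|\mathcal F|)$ for any of the three objectives (Theorem 1).
- **Oracle lower bound:** with no assumption, a learner making quasi-polynomially many separation calls can need $\sqrt n/\mathrm{polylog}(n)$ queries when $\Lambda$ and $\log|\mathcal F|$ are polylogarithmic (Theorem 2).
- **Matching algorithm:** for classification and best arm identification, $\sqrt n\,\mathrm{poly}(\upsilon,\log|\mathcal F|)$ queries can be achieved efficiently (Theorem 3).

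## 3 Related Work

Other efficient greedy learners also pay a geometric factor, through the prior mass of the target [5] or through a margin [6]. When $\mathcal F$ is listed as a table, the optimal number of queries can be approximated within a logarithmic factor, and improving the order of this factor is NP-hard [7]. Our classes are described implicitly, and the gap is much larger.

**Computational hardness:** Brukhim et al. [8] construct bandit classes that are solvable with two queries but not efficiently unless $\mathrm{RP}=\mathrm{NP}$. Blum [9] uses one-way sequences to separate PAC learning from mistake-bound learning. Angluin and Kharitonov [10] use signatures to make membership queries useless. In all three works the domain is exponentially large, so the learner has no time to inspect it. Our learner may spend any polynomial in the pool size, and it can test any partial labeling for consistency by linear programming. We borrow the one-way sequence from [9] and the use of hard-to-guess points from [10].

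**Oracle lower bounds:** Attias et al. [11] study tradeoffs between oracle calls and mistakes in transductive online learning. The closest result is that of Wu [12]. He shows that, with polynomially many weighted-ERM calls, $\Omega(\sqrt{n\log|\mathcal F|})$ mistakes are unavoidable when $\log|\mathcal F|=n^\beta$. For $\log|\mathcal F|=\Theta(\log^2n)$, he obtains $\exp(\Omega(\log n/\log\log n))$. Those results concern online prediction for hidden, unstructured classes with a different oracle, and they are formally incomparable to ours. Here the learner chooses its queries, the parameter set is convex, and in Theorem 1 nothing about the class is hidden.

## 4 No Free Lunch for Efficient Algorithms

We say that a learner is *$\beta(n)$-defeated* if, for arbitrarily large $n$, there are a polyhedral class $\mathcal F$ on $n$ points and a target $f^*\in\mathcal F$ such that

- $\Lambda(\mathcal F)\le\beta(n)$ and $\log_2|\mathcal F|\le\beta(n)$, and
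- the learner answers correctly at cost at most $\sqrt n/\beta(n)$ with probability at most $1/10$.

Our instances use two labels for classification and three for the other objectives.

A *one-way permutation* is a polynomial-time, length-preserving bijection that polynomial-size circuits invert with only negligible probability. It is *subexponentially hard* if, for some $\gamma>0$ and all large input lengths $\kappa$, circuits of size $2^{\kappa^\gamma}$ invert it with probability at most $2^{-\kappa^\gamma}$.

**Theorem 1.** *Fix any of the three objectives. If one-way permutations exist, then every efficient learner is $n^\epsilon$-defeated for every $\epsilon>0$. If subexponentially hard ones exist, then there is a constant $C$ such that every efficient learner is $(\log n)^C$-defeated. On the defeating instances, the description length and $\log(1/\pi(S_{f^*}))$ are bounded by a polynomial in $n$ that depends only on the permutation.*

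Choosing $\epsilon$ small gives an answer to the question of [1].

**Corollary 1.** *If one-way permutations exist, there is a constant $c>0$ such that no efficient learner succeeds on all polyhedral classes with probability $1/2$ at cost*
$$\mathrm{poly}(\Lambda,\log|\mathcal F|,\log n)\cdot\big(1+\log(1/\pi(S_{f^*}))\big)^{c}.$$

Now suppose that the learner receives the pool but not the inequalities defining $K$. It may instead call a *separation oracle*, which either confirms that $\theta\in K$ or returns a violated inequality. Polynomially many calls suffice for the feasibility tests and approximate sampling that GRAILS uses [4, 13].

**Theorem 2.** *Fix any of the three objectives. For every $c$ there is a $C$ such that every learner making at most $2^{(\log_2 n)^c}$ separation calls is $(\log n)^C$-defeated, whatever its running time.*

**Techniques:** The target encodes a chain of $N\approx\sqrt n$ secret seeds, each of which reveals its predecessors but not its successor. The pool has one block for each step of the chain. Only a $1/(16N)$ fraction of a block can carry information, and finding that fraction requires the block's seed. An efficient learner therefore advances at most one block per query.

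The main difficulty is keeping $\Lambda$ small. A convex relaxation of the chain has many fractional points, and the minimax learner must identify the labeling of every one. We show that a fractional point can imitate the target on only a few points beyond some front along the chain. We then add *reporter* points, whose labels at the front locate these imitations. On the target itself, the reporters reveal only the next seed.

## 5 The Hard Class

Let $h$ be large, let $N=2^h$, and let $h+4\le\kappa\le N$. The construction uses a permutation $H$ of $\{0,1\}^\kappa$ and a map $b:\{0,1\}^\kappa\to\{0,1\}^{h+4}$. Write $\Phi=(H,b)$. Draw $\sigma_N$ uniformly and put $\sigma_{t-1}=H(\sigma_t)$ for $t=N,\dots,1$. We call $\sigma_t$ the *seed* and $b(\sigma_t)$ the *tag* at time $t$.

Set $D=\lceil\sqrt h\rceil$ and $s=32h^2$. Let $r$ be least with $D^r\ge\kappa$, and let $q$ be a prime in $[h^9,2h^9]$. A *cell* is a pair $e=(z,c)\in\mathbb F_q^r\times\mathbb F_q$, and there are $m=q^{r+1}$ cells. For large $h$ we have $r\le h$ and $q\le D^{19}$, so
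$$q\ge2^{11}r^3s^2D,\qquad m\le(\kappa D^2)^{19}=\kappa^{O(1)},\qquad q^D\le N.\tag{1}$$

### 5.1 The Polytope

We first define a polytope $P$ with all coordinates in $[0,1]$. For each time $t\in\{0,\dots,N\}$ it has the following coordinates and constraints.

**Literals.** Each bit of the seed and of the tag has two coordinates, $E$ and $\bar E$, which sum to one and represent its two values. At time $0$ they are fixed to represent $\sigma_0$ and $b(\sigma_0)$.

**Links.** For $t\ge1$, we require that if the seed at time $t$ is integral and represents $\sigma$, then the seed at time $t-1$ and the tag at time $t$ represent $\Phi(\sigma)$. There are two ways to enforce this.

- *Circuit links*, used for Theorem 1. Take a circuit of size $\mathrm{poly}(\kappa)$ for $\Phi$ and add a coordinate for each gate. A NOT gate imposes $w=1-u$. An AND gate imposes $w\le u$, $w\le v$ and $w\ge u+v-1$.
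- *Black-box links*, used for Theorem 2. For every $\sigma\in\{0,1\}^\kappa$, each output literal contradicting $\Phi(\sigma)$ is at most twice the sum of the input literals contradicting $\sigma$.

**Tables.** There is a coordinate $p[t,e]$ for each cell $e$. Each axis-parallel line in $\mathbb F_q^r$ also carries a probability vector indexed by the univariate polynomials of degree less than $D$. For every such line through $z$, the coordinate $p[t,(z,c)]$ must equal the total weight of the polynomials taking value $c$ at $z$.

The seed is written on the subgrid $\{0,\dots,D-1\}^r$. At $\kappa$ designated subgrid points $z$, the coordinates $p[t,(z,0)]$ and $p[t,(z,1)]$ equal the two literals of the corresponding seed bit. At the other subgrid points, $p[t,(z,0)]=1$.

The true seeds define a $0/1$ point $p^*\in P$. Its table at time $t$ is the graph of the polynomial of degree less than $D$ in each variable that interpolates the subgrid. A literal is *true* or *false* according to its value in $p^*$. We say that a point is *settled at $t$* if its seed literals at time $t$ are integral.

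**Lemma 1.** *If $p\in P$ is settled at $t$, then its literals and tables agree with $p^*$ at all times up to $t$.*

We strengthen $P$ by a variant of the lift-and-project operator of Lovász and Schrijver [14]. For a polytope $Q$ in the unit cube, let $\mathcal L(Q)$ consist of the tuples $(p,(p^\alpha)_\alpha)$, with one vector $p^\alpha$ for each coordinate $\alpha$ of $Q$, such that
$$p\in Q,\qquad p^\alpha\in p[\alpha]\,Q,\qquad p^\alpha\le p,\qquad p^\alpha[\alpha]=p[\alpha].$$
These constraints are linear. If $p[\alpha]>0$, we can *condition on $\alpha$*: the point $p^\alpha/p[\alpha]$ lies in $Q$, has value one at $\alpha$, and has support contained in that of $p$. A $0/1$ point of $Q$ lifts by taking $p^\alpha=p[\alpha]\,p$. A lifted point inherits the coordinates of $p$, and with them the notion of being settled.

The true table has $q^r$ positive cells. After one lift, every unsettled point has many more.

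**Lemma 2.** *If $p\in\mathcal L(P)$ is not settled at $t$, then $p[t,e]>0$ for at least an $s/q$ fraction of the cells $e$.*

Our parameter set is $K=\mathcal L(\mathcal L(P))\subset[0,1]^d$, and the target parameter $\theta^*$ is the double lift of $p^*$. By (1), $d=\mathrm{poly}(N)$. For $\theta\in K$ and a literal $E$, we write $\theta^E$ for the vector indexed by $E$ in the outer lift. Then
$$0\le\theta^E[t,e]\le\min\{\theta[E],\,\theta[t,e]\}.\tag{2}$$

### 5.2 The Pool

The pool has blocks $\ell=0,\dots,N-1$. Define the sets of times
$$A(\ell)=\{2^j\lfloor\ell/2^j\rfloor:0\le j<h\},\qquad B(\ell)=\{2^j(\lfloor\ell/2^j\rfloor+1):0\le j<h\}.$$
Then $\ell\in A(\ell)\subset[0,\ell]$ and $B(\ell)\subset(\ell,N]$. If $\ell<\ell'$, taking $j$ to be their highest differing binary digit shows that $B(\ell)\cap A(\ell')\neq\emptyset$. This is a two-hop labeling of the path [15].

A *key* of block $\ell$ is a triple $k=(\ell,u,i)$ with $u\in\{0,1\}^{h+4}$ and $i\in[8m]$. For each $t\in A(\ell)$, independently form a set $T_{k,t}$ from $\lfloor q/(2h)\rfloor$ uniformly random cells, as in a Bloom filter [16]. Define
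$$G_k(\theta)=\sum_{\substack{E\text{ a tag literal at time }\ell\\ \text{contradicting }u}}\theta[E]\;+\sum_{t\in A(\ell)}\ \sum_{e\in T_{k,t}}\theta[t,e].$$
This sum has at most $q$ terms. The key is *valid* if $G_k(\theta^*)=0$. Validity requires $u=b(\sigma_\ell)$, so each block has at most $8m$ valid keys.

Call a set of cells *narrow* if it omits at least an $s/(2q)$ fraction of all cells.

**Lemma 3.** *With probability $1-o(1)$ the instance is* good, *meaning that:*

1. *every block has at least $m$ valid keys;*
2. *for every time $t$ and narrow set $Z$, fewer than $m$ keys $k$ have $T_{k,t}$ defined and contained in $Z$.*

Set $R=(2d)^d$, $S=\kappa qR$ and $\tau_\ell=S^{-6(\ell+1)}$. Each pool point is described by a linear inequality. It is *on* when the inequality holds and *off* otherwise. A key $k$ of block $\ell$ contributes the following points.

- One **probe**, which is on when $G_k(\theta)\le S^{-2}\tau_\ell$.
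- One **reporter** for each seed literal $E$ at time $\ell+1$, each $t\in B(\ell)$, each cell $e$ and each $j\in\{1,2\}$. It is on when
$$\frac{G_k(\theta)}{\tau_\ell}+\frac{\theta^E[t,e]}{S^2\tau_{\ell+j}}+S^{-2}\le\theta[\bar E].\tag{3}$$

Thus $N^2\le n\le N^2\kappa^{O(1)}$.

To obtain labels, write each inequality as $a_i(\theta)\le0$, scaled so that $|a_i|<1$ on the unit cube. For classification, take $\mathcal Y=\{0,1\}$ and $\langle\theta,x_i\rangle=\frac12+a_i(\theta)$, so that label $0$ means on. Constant terms are available because $\theta[E]+\theta[\bar E]=1$.

For the other objectives, take $\mathcal Y=\{0,1,2\}$ and add $1$ to the value of every point outside block $N-1$. The points with label $0$ are then exactly the on points of the last block.

### 5.3 The Gap

The first proposition applies to every parameter in $K$, including those whose labelings have prior mass zero.

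**Proposition 1.** *On a good instance, a deterministic learner with unlimited computation recovers the labeling of any $\theta\in K$ with $O(\kappa^2h^2m^2)=\kappa^{O(1)}$ queries.*

The second concerns the target $\theta^*$. We say that a learner *reaches the end* if one of its first $N-1$ queries is an on point of block $N-1$.

**Proposition 2.** *Fix a learner. Suppose that every test that runs it once, with $\mathrm{poly}(N)$ additional steps and evaluations of $\Phi$, distinguishes $(H(\sigma),b(\sigma))$ from a uniform string with advantage at most $\delta$, where $\sigma$ is uniform. Then the learner reaches the end on target $\theta^*$ with probability at most $1/16+N^2\delta$, over the instance and its own coins.*

## 6 An Efficient Algorithm with Square-Root Query Complexity

### 6.1 The Algorithm

Our algorithm needs only *consistency checks*: given a partial labeling, find a member of $\mathcal F$ extending it or report that none exists. For a polyhedral class this is a linear program, with strict inequalities handled by maximizing a slack. It can also be solved from a separation oracle, given a bound on the bit length of the inequalities [13].

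For $g\in\mathcal Y^n$, define the *rivals* of $g$ as follows. In classification they are the $f\in\mathcal F$ with $f\ne g$. In best arm identification they are the $f\in\mathcal F$ with $\min f<\min g$. A *certificate* for $g$ is a set of points on which no rival agrees entirely with $g$.

Let $M\ge\max\{\upsilon+1,\ln|\mathcal F|\}$ be a given integer. If $M>n$, query every point. Otherwise proceed as follows.

1. Query $\lceil M^{3/2}\sqrt n\rceil$ independent uniform points, and find $g\in\mathcal F$ consistent with the answers.
2. Compute a certificate for $g$ of size at most $8M^2$. Query it, together with a minimizer $i$ of $g$.
3. If all answers agree with $g$, output $g$ or $i$, according to the objective. Otherwise correct $g$ at the queried points and return to step 2.

Certificates are used here as in [3]. We compute them by the reweighting method of Clarkson [17] and Brönnimann and Goodrich [18].

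### 6.2 The Upper Bound

**Theorem 3.** *For any finite class, in classification or best arm identification, the algorithm always answers correctly. In expectation it makes $O(M^{3/2}\sqrt n)$ queries and uses $\mathrm{poly}(n,|\mathcal Y|)$ time and consistency checks.*

**Comparison to the lower bounds:** Suppose that $\Lambda$ and $\log|\mathcal F|$ are at most $(\log n)^C$ for a sufficiently large constant $C$. Theorems 2 and 3 determine the worst-case query complexity of oracle-efficient learning as $\sqrt n$, up to polylogarithmic factors. Under subexponential hardness, Theorem 1 gives the same answer for polynomial time.

## 7 Conclusion

Convexity makes it easy to test consistency and to sample, but it does not allow an efficient learner to approach the minimax query complexity. Two questions remain. First, Corollary 1 shows that some fixed power of $\log(1/\pi(S_{f^*}))$ is necessary even when polynomial factors in $\log|\mathcal F|$ are free, but it does not identify the best power. Second, our polytopes have dimension polynomial in $n$, so our results do not cover unconstrained halfspaces in low dimension.

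## A Proofs for the Construction

Fix a point $p$ and a time $t$. The *list* at $z\in\mathbb F_q^r$ is $\{c:p[t,(z,c)]>0\}$, and $z$ is *fixed* if its list has one element. All lines below are axis-parallel. A line *supports* the polynomials to which it gives positive weight. The list at $z$ is the set of values at $z$ of the polynomials supported by any one line through $z$.

Distinct polynomials of degree less than $D$ agree at fewer than $D$ points. Therefore:

$(*)$ *A line with $D$ fixed points supports a single polynomial, and all its points are fixed.*

**Proof of Lemma 1.** Suppose that the seed at time $t$ represents $\sigma$. By the links, all earlier seeds are integral and $H^t(\sigma)=\sigma_0$. Since $H$ is injective, $\sigma=\sigma_t$. Hence all seeds and tags up to time $t$ are correct, and the corresponding tables are correct on the subgrid. Applying $(*)$ in each direction in turn extends this to the whole grid. ∎

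**Proof of Lemma 2.** Suppose that the average list size is less than $s$. We show that $p$ is settled at $t$. The argument fixes one symbol and propagates it along lines, an idea from the list decoding of tensor codes [19].

**Step 1: Half of the grid suffices.** We claim that any point of $P$ with at least half of its grid fixed is settled at $t$. Let $U$ be the set of grid points that are not fixed. By $(*)$, a line that meets $U$ contains more than $q-D$ points of $U$.

Any nonempty set with this property has at least $(q-D)^r$ elements. Indeed, a line in the last direction shows that at least $q-D$ slices are nonempty, and induction applies within each slice. By (1), $(q-D)^r>q^r/2$. So $U$ is empty, and the seed is integral.

**Step 2: Most points separate their lines.** Say that $z$ *separates* a line through it if the polynomials supported by the line take distinct values at $z$. Put $s'=16rs$, so that $s'^2D\le q/(8r)$ by (1). Fix a direction.

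If a line supports at least $s'$ polynomials, then any $s'$ of them take distinct values at all but $s'^2D\le q/2$ of its points. Its average list size is then at least $s'/2$. The lines in this direction partition the grid, so such lines form at most a $2s/s'=1/(8r)$ fraction of them.

On every other line, at most $s'^2D\le q/(8r)$ points fail to separate. Thus a uniform grid point fails to separate its line in this direction with probability at most $1/(4r)$.

**Step 3: Most paths are good.** Join $z$ to $z'$ by changing coordinates $1,\dots,r$ in order. Call the path *good* if each step starts at a point that separates the line used in that step. For independent uniform $z$ and $z'$, every point of the path is uniform, so the path is good with probability at least $3/4$. Hence at least half of all $z$ have good paths to at least half of all $z'$.

**Step 4: Conditioning.** Take such a $z$ and any $c$ in its list. Conditioning on the coordinate $(t,(z,c))$ gives a point $p'\in P$ in which $z$ is fixed with value $c$. Conditioning only shrinks supports, so separation is preserved.

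If a fixed point separates a line, that line supports one polynomial and is entirely fixed. Following the good paths therefore shows that at least half of the grid is fixed in $p'$. By Step 1 and Lemma 1, $c$ is the true symbol at $z$.

Since $c$ was arbitrary, $z$ is fixed in $p$. This holds for at least half of all $z$, so Step 1 shows that $p$ is settled at $t$. ∎

**Proof of Lemma 3.** Condition on the seeds. A key with the correct tag draws at most $q/2$ cells, each positive under $\theta^*$ with probability $1/q$. The $8m$ such keys in a block are therefore independently valid with probability at least $1/2$. By Hoeffding's inequality, the first property fails with probability at most $Ne^{-2m}=o(1)$.

For a narrow set $Z$,
$$\Pr(T_{k,t}\subset Z)\le\Big(1-\frac s{2q}\Big)^{q/(4h)}\le e^{-4h}\le N^{-5}.$$
There are $128N^2m$ keys. A union bound over $t$, $Z$ and sets of $m$ keys shows that the second property fails with probability at most
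$$N\,2^m\binom{128N^2m}{m}N^{-5m}\le N(700N^{-3})^m=o(1).\qquad∎$$

## B Minimax Upper Bound Proofs

Fix $\theta\in K$ and write it as the mean of a random vertex $v$ of $K$. The constraints of $K$ have integer coefficients and right-hand sides in $[-2,2]$. By Cramer's rule, every nonzero coordinate of a vertex is at least $1/R$. Put
$$\lambda_t=\Pr(v\text{ is not settled at }t).$$
By Lemma 1, $0=\lambda_0\le\lambda_1\le\dots\le\lambda_N$.

**Lemma 4.** *The following statements hold.*

*(a) A valid key of block $\ell$ has $G_k(\theta)\le S\lambda_\ell$, and an invalid one has $G_k(\theta)\ge1-\lambda_\ell$. A false literal $E$ at time $\ell$ has $\theta[E]\le\lambda_\ell$.*

*(b) For every time $t$, the set $\{e:\theta[t,e]<\lambda_t/S\}$ is narrow.*

*(c) For every time $\ell$, there is a seed literal $E$ at time $\ell$ such that $\theta[\bar E]\ge1/S$ and, for all $t\ge\ell$, the set $\{e:\theta^E[t,e]<\lambda_\ell/S\}$ is narrow.*

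**Proof.** If $v$ is settled at $\ell$, Lemma 1 gives $G_k(v)=G_k(\theta^*)$. This value is $0$ for a valid key and at least $1$ for an invalid key. False literals at time $\ell$ also vanish on such a vertex. Since $0\le G_k\le q\le S$ on $K$, part (a) follows.

For the other parts we use an averaging fact. Consider a family of coordinates indexed by the cells. Suppose that, on an event of probability at least $\nu>0$, the vertex $v$ is positive on at least an $s/q$ fraction of them. Then at least an $s/(2q)$ fraction of these coordinates are positive with conditional probability at least $s/(2q)\ge1/q$. Each of them has mean at least $\nu/(qR)$. So the cells whose coordinates have mean below $\nu/(qR)$ form a narrow set. This is also true when $\nu=0$, because that set is empty.

Part (b) follows from Lemma 2 by taking the event that $v$ is not settled at $t$.

For (c), some seed bit at time $\ell$ is fractional in $v$ with probability at least $\lambda_\ell/\kappa$. Let $E$ be its false literal. We have $v[\bar E]>0$ whenever this bit is fractional or $v$ is settled at $\ell$. Hence
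$$\theta[\bar E]\ge\frac{1-\lambda_\ell+\lambda_\ell/\kappa}{R}\ge\frac1{\kappa R}\ge\frac1S.$$
On the event $v[E]>0$, the point $v^E/v[E]\in\mathcal L(P)$ gives value one to a false literal at time $\ell$. By Lemma 1, it is not settled at any $t\ge\ell$. Apply Lemma 2 and the averaging fact with $\nu=\lambda_\ell/\kappa$. ∎

**Proof of Proposition 1.** The seeds are determined by the instance, so the learner can compute $\theta^*$ and the valid keys.

**Step 1: Finding the front.** Call a block *open* if the probes of all its valid keys are on. Block $0$ is open because $\lambda_0=0$. Binary search finds an open block $\ell$ such that either $\ell=N-1$ or block $\ell+1$ is not open. This takes $O(hm)$ queries and does not require openness to be monotone.

By Lemma 4(b) and goodness, some valid key $k$ of block $\ell$ has a cell $e\in T_{k,\ell}$ with $\theta[\ell,e]\ge\lambda_\ell/S$. Its probe is on, so $\lambda_\ell/S\le G_k(\theta)\le S^{-2}\tau_\ell$. Thus
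$$\lambda_\ell\le\tau_\ell/S.\tag{4}$$
If $\ell<N-1$, the probe of some valid key of block $\ell+1$ is off. Lemma 4(a) then gives
$$\lambda_{\ell+1}\ge S^{-3}\tau_{\ell+1}=S^3\tau_{\ell+2}.\tag{5}$$
We will also use a direct consequence of the definitions:
$$\text{if a key }k'\text{ of block }\ell'\text{ has an on point, then }G_{k'}(\theta)\le\tau_{\ell'}.\tag{6}$$

**Step 2: Blocks behind the front need no queries.** Let $\ell'\le\ell-2$. By (4) and Lemma 4(a), an invalid key of block $\ell'$ has $G_k(\theta)\ge1/2$. All its points are off by (6).

A valid key has $G_k(\theta)\le S\lambda_\ell\le\tau_\ell\le S^{-2}\tau_{\ell'}$, so its probe is on. Consider one of its reporters.

- If $E$ is false, then (2) gives $\theta^E[t,e]\le\theta[E]\le\lambda_\ell\le\tau_{\ell'+j}$. The left side of (3) is at most $3S^{-2}$ and the right side is at least $1/2$. The reporter is on.
- If $E$ is true, then $\theta[\bar E]\le\lambda_\ell<S^{-2}$. The reporter is off.

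**Step 3: Reading the reporters.** Choose a valid key $k$ of block $\ell$ and query all its reporters. For each triple $(E,t,j)$, let $Z_{E,t,j}$ be the set of cells whose reporter is on. Call a key $k'$ a *suspect* if $T_{k',t}\subset Z_{E,t,j}$ for some triple for which $Z_{E,t,j}$ is narrow. There are at most $4\kappa h$ triples, so by goodness there are at most $4\kappa hm$ suspects.

Query every point of every suspect, and every point of every valid key in blocks $\ell-1$, $\ell$ and $\ell+1$. Each key has at most $1+4\kappa hm$ points, so the total number of queries is $O(\kappa^2h^2m^2)$.

**Step 4: All remaining points are off.** Let $k'$ be a key of a block $\ell'\ge\ell-1$ that has an on point. Suppose that it is not a valid key of block $\ell-1$, $\ell$ or $\ell+1$. We show that it is a suspect.

If $\ell'\le\ell+1$, then $k'$ is invalid, so (6) and Lemma 4(a) give $\lambda_{\ell'}\ge1/2$. By (4), this forces $\ell'=\ell+1$, and we put $j=1$. If $\ell'\ge\ell+2$, we put $j=2$ and use (5). In both cases,
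$$\ell'\ge\ell+j\qquad\text{and}\qquad\lambda_{\ell+1}\ge S^3\tau_{\ell+j}.$$
Choose $t\in B(\ell)\cap A(\ell')$, and let $E$ be the literal given by Lemma 4(c) for time $\ell+1$.

If $e\in Z_{E,t,j}$, then (3) gives $\theta^E[t,e]<S^2\tau_{\ell+j}\le\lambda_{\ell+1}/S$. So $Z_{E,t,j}$ is narrow.

If $e\in T_{k',t}$, then (2) and (6) give
$$\theta^E[t,e]\le\theta[t,e]\le G_{k'}(\theta)\le\tau_{\ell+j}.$$
The probe of $k$ is on, so the left side of (3) is at most $3S^{-2}\le1/S\le\theta[\bar E]$. Hence $T_{k',t}\subset Z_{E,t,j}$, and $k'$ is a suspect. ∎

## C Lower Bound Proofs

**Proof of Proposition 2.**

**Step 1: The labels of the target.** Under $\theta^*$, all points of invalid keys are off, and the probes of valid keys are on. Consider a reporter of a valid key. If $E$ is false, the left side of (3) is $S^{-2}$ and the right side is $1$. If $E$ is true, the right side is $0$. So the reporter is on exactly when $E$ is false. The labels of block $\ell$ can therefore be computed from $\sigma_{\ell+1}$ and the sets $T_{k,t}$ by evaluating $\Phi$ forward.

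**Step 2: A simulated run.** For $i=1,\dots,N-1$, answer the $i$th query truthfully if its block is less than $i$, and answer "off" otherwise. Stop the learner if it exceeds its resource bounds. By Step 1, the instance and the choice of the $i$th query can be generated from $\sigma_{i-1}$ and independent randomness.

For $i\le\ell\le N-1$, let $W_{i,\ell}$ be the event that the $i$th simulated query belongs to a key of block $\ell$ with $u=b(\sigma_\ell)$. If none of these events occurs, every simulated answer is correct and no query is an on point of block $N-1$. In that case the real run does not reach the end.

**Step 3: Bounding each event.** Given $(H(\sigma),u')$, a test sets $\sigma_{\ell-1}=H(\sigma)$ and computes the earlier seeds. It then simulates the learner until the $i$th query is chosen, which is possible because $i\le\ell$. It accepts if that query belongs to a key of block $\ell$ with $u=u'$.

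The seed $\sigma_\ell$ is uniform because $H$ is a permutation. So when $u'=b(\sigma)$, the test accepts with probability $\Pr(W_{i,\ell})$. When $u'$ is independent and uniform, it accepts with probability $\Pr(\text{query }i\text{ is in block }\ell)/(16N)$. These two probabilities differ by at most $\delta$. Summing over $i$ and $\ell$ gives the bound. ∎

**Proof of Theorems 1 and 2.**

**Step 1: A common reduction.** Each pool point has only two possible labels. By Proposition 1, there is a universal constant $C_0$ such that every good instance satisfies
$$\Lambda(\mathcal F)\le\kappa^{C_0},\qquad\log_2|\mathcal F|\le\kappa^{C_0},\qquad N-2\ge\sqrt n/\kappa^{C_0}.$$
For the loss objective, we use that each query costs at most $2$.

On a good instance, block $N-1$ contains an on point under $\theta^*$. Append one query to the learner's run. For classification, query a point of that block which the output labels as on, if there is one. For the other objectives, query the output arm.

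A correct run of cost at most $N-2$ now reaches the end. For the loss objective, this holds because every query before the first label $0$ costs at least $1$. Suppose that $N^2\delta=o(1)$. By Lemma 3, Proposition 2 and averaging, there is a good instance on which such a run has probability at most $1/16+o(1)<1/10$. It remains to choose $\Phi$ and $\kappa$.

**Step 2: Explicit polytopes.** We use the following standard consequence of [20, 21, 22]. If one-way permutations exist, then for every even $\kappa$ there are a permutation $H$ of $\{0,1\}^\kappa$ and a map $b$ into $\{0,1\}^\kappa$, both computable in polynomial time, such that polynomial-size circuits distinguish $(H(\sigma),b(\sigma))$ from uniform with negligible advantage. Under subexponential hardness, for some $\gamma'>0$, circuits of size $2^{\kappa^{\gamma'}}$ have advantage at most $2^{-\kappa^{\gamma'}}$.

Truncate $b$ to $h+4$ bits and use circuit links. By (1), $K$ has $\mathrm{poly}(N)$ inequalities, and every pool vector has $\mathrm{poly}(N)$ bits. The instance can be written down in polynomial time from $\sigma_0$ and the sets $T_{k,t}$. For an efficient learner, the tests in Proposition 2 therefore have size $\mathrm{poly}(N)$.

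For the first claim of Theorem 1, assume $\epsilon<1$ and take $\kappa$ to be the largest even integer at most $N^{\epsilon/C_0}$. For the second, take $\kappa=2h^{\lceil2/\gamma'\rceil}$. In both cases $N^2\delta=o(1)$.

To bound the prior mass, note that no pool inequality is tight at $\theta^*$. Hence $\rho=\frac13\min_i|a_i(\theta^*)|\ge2^{-\mathrm{poly}(N)}$. Every parameter in $(1-\rho)\theta^*+\rho K$ has the same labels as $\theta^*$. Thus $\pi(S_{f^*})\ge\rho^d\ge2^{-\mathrm{poly}(N)}$. These polynomial bounds are uniform over $\kappa\le N$, which proves Theorem 1.

**Step 3: Separation oracles.** Let $H$ be a uniformly random permutation and $b$ a uniformly random function, and use black-box links. Given $\sigma_0$ and its tag, a separation call can be answered with at most $Nd$ evaluations of $\Phi$, as follows.

First check all constraints other than the links, and return a violated one if there is any. Otherwise the query consists of at most $d$ scaled copies of the coordinates of $P$. Each nonzero copy, once normalized, lies in the unit cube and has literal pairs summing to one. A link inequality indexed by $\sigma$ can then fail only if the input literals contradicting $\sigma$ sum to less than $1/2$. For each copy and time, at most one $\sigma$ has this property, and rounding finds it.

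For a learner making $T$ separation calls, each test in Proposition 2 thus needs only $J=(T+1)\,\mathrm{poly}(N)$ evaluations of $\Phi$. Its two input distributions can be coupled so that its runs agree until it evaluates $\Phi$ at $\sigma$. Until then, $\sigma$ is uniform among the strings it has not evaluated. Hence $\delta\le J2^{-\kappa}$.

We may assume that $c$ is a positive integer. Take $\kappa=h^{c+1}$. For large $h$ we have $n\le N^3$, so $T\le2^{(3h)^c}$ and $N^2\delta=o(1)$. This proves Theorem 2. ∎

**Proof of Corollary 1.** By Theorem 1, there is a constant $C'$, independent of $\epsilon$, such that $1+\log(1/\pi(S_{f^*}))\le n^{C'}$ on the defeating instances. Take $c=1/(4C')$. The proposed cost is then at most $n^{1/4+O(\epsilon)}$, which is below $n^{1/2-\epsilon}$ for small $\epsilon$. ∎

## D Efficient Algorithm Proofs

**Proof of Theorem 3.** We may assume that $M\le n$.

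**Step 1: Small certificates exist.** Given $g$, let $I_0$ be a set of at most $\upsilon$ points as in the definition of the extended teaching dimension.

In classification, at most one member of $\mathcal F$ agrees with $g$ on $I_0$. If that member is not $g$, add a point where the two differ.

In best arm identification, the members agreeing with $g$ on $I_0$ have a common minimizer $i_0$, which we add. Any $f$ that also agrees with $g$ at $i_0$ has $\min f=g(i_0)\ge\min g$, so it is not a rival.

In both cases we obtain a certificate $I^*$ of size at most $M$.

**Step 2: Computing a certificate.** Give every point weight one and repeat the following. Draw $8M^2$ independent points in proportion to their weights, and look for a rival $f$ agreeing with $g$ on all of them. This takes at most $n|\mathcal Y|$ consistency checks, since being a rival is witnessed by a single label. If there is no such rival, return the sample. Otherwise, if $\{i:f(i)\ne g(i)\}$ has at most a $1/(4M)$ fraction of the total weight, double the weights on this set.

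The probability that the sample misses some disagreement set of larger weight is at most $|\mathcal F|e^{-2M}\le1/2$. So each iteration either returns or doubles with probability at least $1/2$.

Every doubled set meets $I^*$. After $J$ doublings, some point of $I^*$ has weight at least $2^{J/M}$, while the total weight is at most $ne^{J/(4M)}$. Hence $J\le3M\ln n$, and the expected number of iterations is $O(M\log n)$. This step queries no labels.

**Step 3: Correctness.** When the algorithm stops, $f^*$ agrees with $g$ on a certificate, so $f^*$ is not a rival. In classification this means $f^*=g$. In best arm identification it gives $\min f^*\ge\min g=g(i)=f^*(i)$.

**Step 4: Counting queries.** Let $\Delta$ be the Hamming distance between $f^*$ and the initial $g$. A union bound over $\mathcal F$ gives
$$\Pr\big(\Delta>y\sqrt{n/M}\big)\le|\mathcal F|e^{-My}\le e^{M(1-y)},$$
so $\mathbb E\Delta\le2\sqrt{n/M}$. Every round except the last reduces the distance from $g$ to $f^*$, and each round makes at most $8M^2+1$ queries. The expected total is at most
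$$\lceil M^{3/2}\sqrt n\rceil+\big(1+2\sqrt{n/M}\big)(8M^2+1)=O(M^{3/2}\sqrt n).\qquad∎$$
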